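# A Short Proof of the Convexification Theorem for Monotone Functions with an Application to Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convexification theorem of Sun, McKinnon and Li. The theorem states that a $C^2$ function whose partial derivatives have a positive lower bound, and whose Hessian is bounded below, becomes convex under a sufficiently curved separable change of variables. By adding and subtracting a sum of exponentials, the function is written locally as a sum of convex functions of the new variables. No derivative of the transformed function is computed, and the original parameter threshold is retained. On a box, the same argument applies to nonsmooth semiconvex functions that increase at a uniform positive rate.

**Key Words:** Global optimization, monotone optimization, convexification, exponential concavity.

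## 1 Introduction

Consider the problem

$$
\begin{aligned}
&\max\ f(x)\\
&\text{s.t. } g_j(x)\le c_j,\quad j=1,\dots,m,\\
&\qquad x\in X,
\end{aligned}
\tag{1.1}
$$

where $X\subseteq\mathbb R^n$ and the functions $f$ and $g_j$ increase in every coordinate. No convexity is assumed, so a local solution need not be global.

Earlier work exploits the monotonicity in two ways. Methods of the first kind work directly with the coordinatewise order, as in polyblock approximation ([10]). Methods of the second kind change variables so that all the functions become convex, and then apply an algorithm for concave minimization ([5]). The basic result of the second kind is the theorem of Sun, McKinnon and Li [9, Theorem 2.1]. Related transformations and applications appear in [6][7][11], and nonsmooth functions are treated in [8].

The proof in [9] computes all second partial derivatives of a threefold composition, factors the resulting Hessian, and estimates a quadratic form with three terms. It can be shortened by treating the outer function separately and restricting to a line, but it then still rests on a second-order chain rule and an estimate of its terms. As far as I know, the later smooth versions also use this calculation, although I have not checked the full texts of [6][7][8][11].

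The purpose of this paper is to prove the full theorem without that calculation. The curvature hypothesis on the change of variables $t$ says exactly that each $e^{-\tau t_i}$ is concave. Adding suitable multiples of the corresponding exponentials to the given function makes it locally convex and leaves it increasing. The theorem then follows from the rule that an increasing convex function of convex functions is convex.

The ingredients are known. The composition rule is in [2, Section 3.2.4]. Exponential concavity and its differential criterion are standard in online learning (see, e.g., [4]). Adding and subtracting a convex function is the usual device in the theory of differences of convex functions ([3]), and separable exponential perturbations are used to build convex underestimators in [1]. The contribution here is to combine them into a proof of the theorem in [9], a combination I have not seen elsewhere.

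Section 2 contains the complete proof. Section 3 removes differentiability when $X$ is a box, and Section 4 records the consequence for (1.1).

## 2 Convexification of smooth monotone functions

Throughout, *increasing* means nondecreasing in each coordinate, and a *box* is a product of intervals. Let $\Omega\subseteq\mathbb R^n$ be open, let $t(y)=(t_1(y_1),\dots,t_n(y_n))$ be defined on $\Omega$, and let $T:\mathbb R\to\mathbb R$. For $h:X\to\mathbb R$ and $p>0$, the transformation of [9] is

$$
h_p(y)=T\big(p\,h(t(y)/p)\big),
\tag{2.1}
$$

defined on

$$
Y_p=\{y\in\Omega\mid t(y)/p\in X\}.
\tag{2.2}
$$

The set $X$ need not be convex or bounded. As usual, $h\in C^2(X)$ means that $h$ is $C^2$ on an open set containing $X$.

Two textbook facts will be used.

**(C)** *If $G$ is increasing and convex on a box $Q$, and $u$ is a map from a convex set into $Q$ with convex components, then $G\circ u$ is convex.* Indeed, for $0\le s\le1$,

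$$
G\big(u(sy+(1-s)z)\big)\le G\big(su(y)+(1-s)u(z)\big)\le sG(u(y))+(1-s)G(u(z)).
$$

**(L)** *A function on a convex set that is convex near each point of the set is convex.* Indeed, any segment is covered by finitely many overlapping intervals of convexity, so the slopes of successive chords increase along the whole segment.

**THEOREM 2.1** (Sun, McKinnon and Li) *Let $\varepsilon>0$, $\tau>0$ and $\sigma\in\mathbb R$. Suppose that*

(i) *$h\in C^2(X)$ and $t_i\in C^2(\Omega)$, $i=1,\dots,n$;*

(ii) *for all $x\in X$,*

$$
\frac{\partial h}{\partial x_i}(x)\ge\varepsilon,\quad i=1,\dots,n,\qquad\text{and}\qquad \nabla^2h(x)\succeq\sigma I;
\tag{2.3}
$$

(iii) *$T$ is increasing and convex;*

(iv) *$t_i''\ge\tau\,(t_i')^2$ on $\Omega$, $i=1,\dots,n$.*

*Then $h_p$ is convex on every convex subset of $Y_p$ whenever $p>0$ and $p\ge-\sigma/(\varepsilon\tau)$.*

PROOF. By (iii) and (C), it is enough to prove the assertion for $h(t(y)/p)$. By (iv), both $t_i$ and $-e^{-\tau t_i}$ are convex on every ball in $\Omega$, since $t_i''\ge0$ and

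$$
(-e^{-\tau t_i})''=\tau e^{-\tau t_i}\big(t_i''-\tau(t_i')^2\big)\ge0.
$$

Suppose first that $\sigma+p\tau\varepsilon>0$, and choose $c\in(0,\varepsilon)$ with $\sigma+p\tau c>0$. Given $\bar y\in Y_p$, put $a=t(\bar y)/p$ and

$$
G(x)=h(x)+\sum_{i=1}^n w_ie^{-p\tau x_i},\qquad w_i=\frac{c}{p\tau}\,e^{p\tau a_i}>0.
\tag{2.4}
$$

At $a$, the partial derivatives of $G$ are at least $\varepsilon-c>0$, and $\nabla^2G\succeq(\sigma+p\tau c)I\succ0$. Hence $G$ is increasing and convex on an open cube $Q$ about $a$. On a small ball about $\bar y$ we have $t(y)/p\in Q$ and

$$
h(t(y)/p)=G(t(y)/p)+\sum_{i=1}^n w_i\big(-e^{-\tau t_i(y_i)}\big).
\tag{2.5}
$$

Every term on the right is convex, the first by (C). The assertion follows from (L).

If $\sigma+p\tau\varepsilon=0$, apply the case just proved to $h(x)+\delta\sum_i x_i$, with $\varepsilon+\delta$ in place of $\varepsilon$, and let $\delta\downarrow0$. **Q.E.D.**

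REMARK 2.1 The hypotheses of [9, Theorem 2.1] imply (i)–(iv). The threshold is also the one in [9, (2.10)]: one may take $p_0=-\sigma/(\varepsilon\tau)$ if $\sigma<0$, and any $p_0>0$ otherwise. The proof does not use the smoothness or strict monotonicity of $T$, or the injectivity of $t$.

REMARK 2.2 For $\sigma<0$, no smaller threshold depending only on $\varepsilon$, $\sigma$ and $\tau$ is possible. Take $h(x)=\varepsilon x+\sigma x^2/2$ on $X=[-1,0]$, $t(y)=-\tau^{-1}\ln y$ on $\Omega=(0,\infty)$, and $T(w)=w$. Then (i)–(iv) hold, $Y_p=[1,e^{p\tau}]$, and

$$
h_p''(1)=\frac{\sigma+p\tau\varepsilon}{p\tau^2},
$$

which is negative below the threshold.

REMARK 2.3 Contrary to [9, Remark 2.1], the bound $\varepsilon>0$ does not follow from strict monotonicity and compactness of $X$, and it cannot be replaced by them. For $h(x)=(x-2)^3$ on $[1,3]$, with $t$ and $T$ as in Remark 2.2, the function $h_p$ is strictly monotone and has an interior critical point. It is therefore not convex for any $p$.

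## 3 Convexification of nonsmooth monotone functions

The proof above uses derivatives only to recognize that certain functions are increasing or convex. On a box, it therefore gives the following statement, in which $t$ need not be separable. See [8] for earlier work on the nonsmooth case.

**THEOREM 3.1** *Let $X\subseteq\mathbb R^n$ be a box and let $K\subseteq\mathbb R^k$ be convex. Let $p,\varepsilon,\tau>0$ and $\sigma\in\mathbb R$ satisfy $\sigma+p\tau\varepsilon\ge0$. Suppose that*

(i) *$h(x)-\varepsilon\sum_i x_i$ is increasing on $X$, and $h(x)-\frac\sigma2\|x\|_2^2$ is convex on $X$;*

(ii) *$T:\mathbb R\to\mathbb R$ is increasing and convex;*

(iii) *$t:K\to pX$ is continuous, and each $e^{-\tau t_i}$ is concave on $K$.*

*Then the function $h_p$ given by (2.1) is convex on $K$.*

PROOF. As in Theorem 2.1, it is enough to treat $h(t(y)/p)$ when $\sigma+p\tau\varepsilon>0$. Each $t_i$ is convex by (C), being the increasing convex function $v\mapsto-\tau^{-1}\ln(-v)$ applied to $-e^{-\tau t_i}$.

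Given $\bar y\in K$, define $c$, $a$ and $G$ as before, and let $E$ be the exponential sum in (2.4). On a small open cube $Q$ about $a$, the function $E(x)+\varepsilon\sum_i x_i$ is increasing because $\varepsilon-c>0$, and $E(x)+\frac\sigma2\|x\|_2^2$ is convex because $\sigma+p\tau c>0$. Adding these to the respective functions in (i) shows that $G=h+E$ is increasing and convex on the box $Q\cap X$. Now apply (C) and (L) to (2.5), with $t_i(y)$ in place of $t_i(y_i)$. **Q.E.D.**

For example, condition (i) is preserved by finite maxima. It thus holds for the maximum of finitely many $C^2$ functions satisfying (2.3) on a box.

## 4 Application to concave minimization

The reduction of (1.1) now proceeds as in [9, Section 3]. We record it for the logarithmic change of variables.

**COROLLARY 4.1** *Let $X=\prod_i[l_i,u_i]$ be a compact box. Let $f,g_1,\dots,g_m$ be continuous and satisfy condition* (i) *of Theorem 3.1 with common constants $\varepsilon>0$ and $\sigma$. For $p>0$ with $p\ge-\sigma/\varepsilon$, put $\theta(y)=-p^{-1}(\ln y_1,\dots,\ln y_n)$. Then the problem*

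$$
\begin{aligned}
&\max\ f(\theta(y))\\
&\text{s.t. } g_j(\theta(y))\le c_j,\quad j=1,\dots,m,\\
&\qquad e^{-pu_i}\le y_i\le e^{-pl_i},\quad i=1,\dots,n,
\end{aligned}
\tag{4.1}
$$

*has a convex objective and a compact convex feasible set. A feasible point $y$ is a local (global) solution of (4.1) if and only if $\theta(y)$ is a local (global) solution of (1.1).*

PROOF. Apply Theorem 3.1 on the box in (4.1) with $T(w)=w$, $\tau=1$ and $t_i(y)=-\ln y_i$, for which $e^{-t_i}=y_i$ is linear. The functions in (4.1) are then convex as well as continuous, which proves the first assertion. The second holds because $\theta$ is a homeomorphism between the two feasible sets and preserves objective values. **Q.E.D.**
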